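# The Price of Rater Equivalence: Sharp Asymptotic Label Budgets under Cross-Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

The rater equivalence of a classifier is the size of the human panel whose performance it matches. We determine how many human labels, in total, are needed to show that it exceeds $m$, as $m\to\infty$. We work with cross-entropy scoring, a fixed set of $L$ labels, anonymous raters, optimally combined panels, and free unlabeled items. Rater responses may vary across items in any way. The classifier's log-probabilities must have a bounded second moment.

For a perfect classifier whose outputs have a density, reliable certification at significance level $\alpha$ has a sharp threshold at
$$\kappa_L\,\ln(1/\alpha)\;m\ln m$$
labels. Here $\kappa_L$ is explicit, and $\kappa_2=\sqrt{2/(\pi e)}$. More generally, a budget of order $m\ln m$ is worth, in the worst case, exactly one Poisson count. We give a procedure that produces this count in every scenario, and scenarios in which no adaptive procedure learns anything more. Certification from a fixed rating matrix requires $\Omega(m^{3/2})$ labels.

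## 1 Introduction

A vendor claims that its model predicts how people will judge a piece of content as well as a poll of several hundred people would. A customer wants to check this before replacing its polls. Content is plentiful and the model is cheap to run, but every human label must be paid for. How many should the customer buy, and for which items?

Resnick, Kong, Schoenebeck and Weninger (2021) give the vendor's claim a precise meaning. They score both the classifier and an optimally combined benchmark panel against a held-out rater. The panel size at which the expected scores meet is the classifier's *rater equivalence*. They show how to estimate it consistently from a matrix of ratings, provided that each item has more labels than the benchmark panel has members. This leaves open what the comparison has to cost.

The cost matters most when classifiers are good. A panel of $m$ raters comes within $O(1/m)$ of the best possible score, so a classifier can lose to it in inconspicuous ways. It could be badly wrong on one item in $m$. It could be off by $1/\sqrt m$ on every item. For any $j$ in between, it could be off by $1/\sqrt j$ on a fraction $j/m$ of the items. Rare errors call for many items, and small errors call for many raters per item. The panel's own score is unknown as well.

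We find the optimal total cost, including its leading constant, under the assumptions listed in the abstract. Put $d=L-1$, let $\chi^2_d$ be a chi-square variable with $d$ degrees of freedom, and define
$$\kappa=\kappa_L=\mathbb E\Big(\frac{\chi^2_d}{d}-1\Big)^{+}=\frac{(d/2)^{d/2-1}e^{-d/2}}{\Gamma(d/2)}. \tag{1}$$
The natural unit of budget turns out to be $\kappa\, m\ln m$ labels. With $b$ units, an analyst can obtain an asymptotically Poisson count with mean $b\lambda$. Here $\lambda$ is a rescaled score difference that is below one exactly when the classifier beats the panel. When the items' label probabilities have a fixed density, $\lambda$ is asymptotically $m$ divided by the rater equivalence. In the worst case, no use of the budget yields more information than this count.

For example, take binary labels and $\alpha=0.05$. The threshold for reliably certifying a perfect classifier whose outputs have a density is about $1.45\,m\ln m$ labels. Polling the benchmark panel on a single item already costs $m$.

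The main part of the optimal procedure is simple. Roughly, it adds raters to an item for as long as the goodness-of-fit statistic comparing them with the classifier exceeds its degrees of freedom. It then counts the items on which the raters never come into line with the classifier.

Our contributions are:

- Matching upper and lower bounds that reduce the comparison with an $m$-rater panel to one Poisson observation. They give the exact asymptotic worst-case power of certification at every budget of order $m\ln m$ (Section 4).
- A proof that certification from any fixed rating matrix needs $\Omega(m^{3/2})$ labels, and $\Omega(m^2)$ if the matrix is wide enough to contain the benchmark panel (Section 4.2).
- A stopping rule that attains the optimal cost. We also show that, whenever the comparison is close, the optimal panel's score can be measured at lower-order cost without a parametric model (Section 5).
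- A simulation argument showing that neither the logarithm nor the constant can be improved by any form of adaptivity (Section 6).

## 2 Related Work

We first review measures of how many people a model is worth. We then turn to the allocation of labels, and to the tools that we borrow.

### 2.1 Human-Equivalent Sample Sizes

The rater model, the power curve and rater equivalence are due to Resnick et al. (2021). Their Anonymous Bayesian Combiner converges to the optimal combiner that we use as the benchmark. Their convergence results keep the number of raters fixed and let the number of items grow.

Huang, Wu and Wang (2025) define an effective number of survey respondents through the coverage of confidence sets. Li, Yu and Li (2026) match panels of language models to independent human draws, by squared error and by spectral diversity. These works propose other ways to define and estimate a human-equivalent size. We ask for the smallest label budget that can support a comparison with the optimally combined panel.

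### 2.2 Allocating Labels to Items

Dorner and Hardt (2024) show that, in their noise model and for large budgets, one label per item is best for comparing the accuracy of two binary classifiers. Abraham et al. (2014) study when to stop adding workers to an item.

The technically closest work concerns populations of coins. Chandrasekaran and Karp (2014) and Jamieson, Haas and Recht (2016) search for a biased coin. The latter handle unknown parameters, with bounds that match up to logarithmic factors, and show that a fixed number of flips per coin can be much worse than adaptivity. Lee and Valiant (2021) estimate the fraction of positive coins under a known gap, optimally up to constants among fully adaptive algorithms. Levi, Ron and Rubinfeld (2013) study the testing of collections of distributions more generally.

Spreading a budget over geometrically spaced depths is known as Levin's work investment strategy (see Goldreich, 2014). Logarithms that count depths of retesting also appear in *The Value of Feedback in Measuring Model Regressions* (arXiv:2612.49212). Our problem has no gap parameter and an unknown benchmark, and we determine the constant in front of the logarithm.

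### 2.3 Borrowed Tools

Our stopping rule is an instance of the reverse-martingale construction of Bernoulli factories (Nacu and Peres, 2005; Łatuszyński et al., 2011). It tracks the empirical cross-entropy minus a known bias-corrected entropy estimate (Schürmann, 2004; Zhang, 2012). The critical role of a one-standard-error boundary for random walks goes back to Breiman (1967) and Shepp (1967). The $d/(2m)$ regret of Bayesian prediction on smooth tasks is classical (see Clarke and Barron, 1990), and we prove the version that we need.

## 3 Modeling Rater Equivalence and Its Cost

Fix $L\ge2$. Each item has a classifier output $C$ and an unobserved *rater response state* $S$. Both are probability vectors on the $L$ labels. Items are i.i.d., and given $(C,S)$, the item's labels $Y_1,Y_2,\dots$ are i.i.d. draws from $S$. A *scenario* $D$ is a joint law of $(C,S)$.

Some restriction on the classifier is necessary, because a sufficiently tiny predicted probability can hide any amount of cross-entropy loss in an event too rare to observe.

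**Definition 1 (Admissible Scenario).** Let $\Lambda(c)=\max_\ell\ln(1/c_\ell)$, and fix a constant $A>\ln^2L$. A scenario, or a law of $C$, is *admissible* if $\mathbb E\,\Lambda(C)^2\le A$.

Classifiers whose outputs are clipped away from zero are admissible for a suitable $A$. Nothing is required of $S$, and the classifier need not be calibrated.

### 3.1 Power Curve and Rater Equivalence

Define the *regrets* of the classifier and of the optimal $k$-rater panel by
$$R=\mathbb E\,\mathrm{KL}(S\|C),\qquad R_k=\min_q\ \mathbb E\,\mathrm{KL}\big(S\,\|\,q(Y_1,\dots,Y_k)\big),$$
where $q$ ranges over all combiners. The corresponding cross-entropy losses against a held-out rater are $R$ and $R_k$ plus the mean entropy of $S$. So the power curve is $k\mapsto -R_k$ up to an additive constant, and it is nondecreasing.

The rater equivalence $\mathrm{REQ}$ is the smallest $x$ at which the linear interpolation of $R_k$ is at most $R$. It is $\infty$ if there is no such $x$. For an integer $m$, we have $\mathrm{REQ}>m$ exactly when $R<R_m$.

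**Definition 2 (Shortfall).** The classifier's *shortfall* against $m$ raters is
$$\lambda_m(D)=1+\frac{2m}{d}\,(R-R_m).$$

Thus $\mathrm{REQ}>m$ if and only if $\lambda_m<1$. The next claim explains the scaling. Densities are always with respect to Lebesgue measure on the simplex.

**Claim 1 (Shortfall on Smooth Tasks).** *Suppose that the law of $S$ under $D_m$ converges in total variation to a law with a density. Then $2kR_k/d\to1$ under $D_m$ for every sequence $k=k_m\to\infty$. If also $\lambda_m(D_m)\to\lambda<\infty$, then $m/\mathrm{REQ}\to\lambda$.*

The proof is in Appendix A.

### 3.2 Labeling Procedures

**Definition 3 (Procedure).** A *procedure with budget $B$* may draw any finite number of items for free and see their classifier outputs. It may request at most $B$ labels in total. Each request may be for any item drawn so far, and may depend on all earlier observations and on private randomness. A procedure is *$\alpha$-valid for $m$* if it certifies the classifier with probability at most $\alpha$ in every admissible scenario with $\mathrm{REQ}\le m$.

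Throughout, $m\to\infty$ while $L$, $A$ and all other named constants stay fixed. We write $\mathrm{Poi}(x)$ for the Poisson law with mean $x$, and $\mathrm{Poi}(\infty)$ for the point mass at infinity.

## 4 The Optimal Label Budget

**Theorem 1 (One Poisson Count Is Attainable).** *For all $b,\epsilon>0$ there are procedures with budget $(1+\epsilon)\,b\,\kappa\,m\ln m$ and outputs $N_m\in\{0,1,\dots,\infty\}$ with the following property. If $D_m$ are admissible and $\lambda_m(D_m)\to\lambda\le\infty$, then $\lambda\ge0$ and $N_m$ converges in distribution to $\mathrm{Poi}(b\lambda)$.*

**Theorem 2 (Nothing More Is Attainable).** *Fix $b>0$, $\epsilon\in(0,1)$, and any admissible law $G$ that has a density. For each $\lambda\ge0$ and all large $m$ there is a scenario $D_{m,\lambda}$ such that:*

1. *$C\sim G$ and $\mathbb E[S\mid C]=C$. If $\lambda=0$, then $S=C$.*
2. *Both $\lambda_m(D_{m,\lambda})$ and $m/\mathrm{REQ}$ converge to $\lambda$.*
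3. *For any procedures with budget $(1-\epsilon)\,b\,\kappa\,m\ln m$, there are randomized maps $F_m$ that do not depend on $\lambda$ and have the following property. For each $\lambda$, the total variation distance between the procedure's output under $D_{m,\lambda}$ and $F_m(N)$, with $N\sim\mathrm{Poi}(b\lambda)$, tends to zero.*

These are proved in Sections 5 and 6. Theorem 2 applies to any kind of output, including tests, point estimates and confidence intervals.

### 4.1 Certifying a Classifier

For $\lambda<1$, let $\pi_\alpha(b,\lambda)$ be the power of the most powerful level-$\alpha$ test of $\mathrm{Poi}(b)$ against $\mathrm{Poi}(b\lambda)$. This test rejects for small counts, randomizing at the boundary.

**Theorem 3 (Exact Cost of Certification).** *Fix $\alpha\in(0,1)$ and $b>0$. Consider all procedures that are $\alpha$-valid for $m$ and have budget $b\,\kappa\,m\ln m$.*

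1. *For $\lambda\in(0,1)$, the best achievable worst-case probability of certification, over admissible scenarios with $\lambda_m\le\lambda$, converges to $\pi_\alpha(b,\lambda)$.*
2. *Let $S=C\sim G$, where $G$ is admissible and has a density. The best achievable probability of certification converges to $\min\{1,\alpha e^b\}$. In particular, it tends to one if and only if $b\ge\ln(1/\alpha)$.*

*Proof.* Run Theorem 1 with parameter $b'<b$, and apply to $N_m$ the lower-tail test of $\mathrm{Poi}(b')$ at level $\alpha'<\alpha$. Suppose this failed to be $\alpha$-valid for infinitely many $m$. The offending scenarios would have a subsequence with $\lambda_m\to\lambda'\in[1,\infty]$. Along it, the limiting probability of certification would be at most $\alpha'$, a contradiction.

The same subsequence argument bounds the limiting worst-case power below by $\pi_{\alpha'}(b',\lambda)$. In part 2, Claim 1 gives $\lambda_m\to0$. Now let $b'\uparrow b$ and $\alpha'\uparrow\alpha$, using the continuity of $\pi$.

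Conversely, apply Theorem 2 with parameter $b''>b$. Take $\lambda_0>1$, and take $\lambda_1\in[0,\lambda)$ for part 1 or $\lambda_1=0$ for part 2. For large $m$, the scenario $D_{m,\lambda_0}$ has $\mathrm{REQ}\le m$. Hence $F_m$ is a test of $\mathrm{Poi}(b''\lambda_0)$ of level $\alpha+o(1)$. The power at $D_{m,\lambda_1}$ is therefore at most $\pi_\alpha(b''\lambda_0,\lambda_1/\lambda_0)+o(1)$. Let $b''\downarrow b$, $\lambda_0\downarrow1$ and, in part 1, $\lambda_1\uparrow\lambda$. Finally, $\pi_\alpha(b,0)=\min\{1,\alpha e^b\}$. ∎

| Number of labels $L$ | $\kappa_L$ | Threshold in part 2 at $\alpha=0.05$ |
|---|---|---|
| 2 | $\sqrt{2/(\pi e)}\approx0.484$ | $1.45\,m\ln m$ |
| 3 | $1/e\approx0.368$ | $1.10\,m\ln m$ |
| 5 | $2/e^2\approx0.271$ | $0.81\,m\ln m$ |

### 4.2 Rating Matrices Cost More

**Claim 2 (Fixed Matrices Are Polynomially Worse).** *Fix $0<\alpha<\alpha'<1$ and an admissible law $G$. Suppose that a procedure collects $k$ labels on each of $n$ items, with $n$ and $k$ fixed in advance. It may choose the items by their classifier outputs. If it is $\alpha$-valid for $m$ and certifies $S=C\sim G$ with probability at least $\alpha'$, then $n=\Omega(m)$ and $nk^2=\Omega(m^2)$.*

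Multiplying the two bounds gives $nk=\Omega(m^{3/2})$. If $k>m$, or if $k$ is bounded, then $nk=\Omega(m^2)$. The proof is in Appendix C.

## 5 Attaining the Budget

The procedure has two stages. The first measures the classifier's regret and uses almost all the labels. The second measures the panel's regret.

### 5.1 Auditing an Item

Fix an item with classifier output $c$. For a vector $n$ of label counts with total $t\ge1$, put
$$K(n)=\sum_{\ell:\,n_\ell>0}\frac{n_\ell}{t}\Big(\ln\frac1{c_\ell}-\sum_{j=n_\ell}^{t-1}\frac1j\Big),\qquad K(0)=\Lambda(c).$$
Write $K^+=\max\{K,0\}$. Let $K_t$ be the value of $K$ on the item's first $t$ labels, and let $e_\ell$ be the $\ell$th unit vector.

**Definition 4 (Audit).** An audit starts *open*. While it is open, request one more label. If the counts are now $n$, with total $t$, keep the audit open with probability
$$\frac{K^+(n)}{\sum_{\ell:\,n_\ell>0}\frac{n_\ell}{t}K^+(n-e_\ell)},\qquad\text{where }0/0=0. \tag{2}$$

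For example, let $c=(\frac12,\frac12)$. The audit stays open while the raters are unanimous. It closes if the first dissent comes from the second, third or fourth rater. It survives a first dissent by the fifth rater with probability about $0.55$.

**Claim 3 (Audits Stay Open in Proportion to Regret).** *The ratio (2) is at most one. For every response state $s$ and every $t\ge1$,*
$$\Pr(\text{open after }t\text{ labels})=\frac{\mathbb EK_t^+}{\Lambda(c)},\qquad \mathrm{KL}(s\|c)\le\mathbb EK_t^+\le\mathrm{KL}(s\|c)+\frac dt. \tag{3}$$

*Proof.* Let $H_k$ be the $k$th harmonic number, and put $\phi(k)=kH_{k-1}$ with $\phi(0)=0$. Then
$$K(n)=\sum_\ell\frac{n_\ell}t\ln\frac1{c_\ell}-H_{t-1}+\frac1t\sum_\ell\phi(n_\ell).$$
Suppose $t\ge2$, and delete one of the $t$ labels uniformly at random. The first sum is unchanged on average. Since $\phi(k)-\phi(k-1)=H_{k-1}+\mathbf 1\{k\ge2\}$, the average value of $\phi(n_\ell)$ after deletion is
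$$\frac{t-1}t\,\phi(n_\ell)-\frac{n_\ell-\mathbf 1\{n_\ell=1\}}t.$$
Summing over $\ell$ and dividing by $t-1$ gives
$$\sum_\ell\frac{n_\ell}tK(n-e_\ell)=K(n)+\frac{\#\{\ell:n_\ell=1\}}{t(t-1)}\ \ge\ K(n). \tag{4}$$
For $t=1$ we have $K(e_\ell)\le K(0)$. By convexity of the positive part, (2) is at most one.

Now imagine that all the item's labels are drawn in advance. We show by induction that, given counts $n$ at time $t$, the audit is open with probability $K^+(n)/\Lambda(c)$. This holds at $t=0$. Given $n$, the last label is $\ell$ with probability $n_\ell/t$, and the earlier labels are then a uniformly random ordering of $n-e_\ell$. So the audit was open at time $t-1$ with probability equal to the denominator of (2) divided by $\Lambda(c)$. Multiplying by (2) completes the induction.

Let $\hat s=n/t$. Because $0\le\sum_{j=k}^{t-1}1/j-\ln(t/k)\le1/k-1/t$,
$$\mathrm{KL}(\hat s\|c)-d/t\ \le\ K_t\ \le\ \mathrm{KL}(\hat s\|c). \tag{5}$$
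Hence $\mathbb EK_t\to\mathrm{KL}(s\|c)$. By (4), this sequence is nonincreasing, which gives the lower bound in (3). For the upper bound,
$$\mathbb EK_t^+\le\mathbb E\,\mathrm{KL}(\hat s\|c)=\mathrm{KL}(s\|c)+\mathbb E\,\mathrm{KL}(\hat s\|s),$$
and $\mathbb E\,\mathrm{KL}(\hat s\|s)\le\mathbb E\,\chi^2(\hat s\|s)\le d/t$. ∎

By (3), an audit of a correctly predicted item, cut off at $T$ labels, has expected cost $O(\ln T)$. The next claim supplies the constant.

**Claim 4 (Cost of an Audit).** *For all $\epsilon,\eta>0$ there are $t_0$ and $A_1$ such that, for all $t\ge t_0$, all $s$, and all $c$ with $\min_\ell c_\ell\ge\eta$,*
$$\mathbb EK_t^+\le(1+\epsilon)\frac{\kappa d}{2t}+A_1\mathrm{KL}(s\|c).$$

*Proof.* Consider any sequence of such triples $(t,s,c)$ with $t\to\infty$ and $t\,\mathrm{KL}(s\|c)\to0$. Pinsker's inequality gives $\sqrt t\,|s-c|\to0$. By the multinomial central limit theorem, $2t\,\mathrm{KL}(\hat s\|c)$ converges in law to $\chi^2_d$.

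With $\gamma_E$ denoting Euler's constant, we have $H_{k-1}=\ln k+\gamma_E-\frac1{2k}+O(k^{-2})$. All counts tend to infinity, so
$$2tK_t=2t\,\mathrm{KL}(\hat s\|c)-d+o_P(1).$$
By (5), $tK_t^+\le t|\hat s-c|^2/\eta$, which has a bounded second moment. Therefore $2t\,\mathbb EK_t^+\to\mathbb E(\chi_d^2-d)^+=\kappa d$.

It follows that there are $t_0$ and $\delta>0$ such that $\mathbb EK_t^+\le(1+\epsilon)\kappa d/(2t)$ whenever $t\ge t_0$ and $t\,\mathrm{KL}(s\|c)\le\delta$. If instead $t\,\mathrm{KL}(s\|c)>\delta$, then (3) gives $\mathbb EK_t^+\le(1+d/\delta)\mathrm{KL}(s\|c)$. ∎

### 5.2 Measuring the Benchmark Panel

The panel's regret depends on the law of $S$ at resolution $1/\sqrt m$. We avoid learning that law everywhere. If the classifier is competitive with the panel, then its outputs already locate most items to that resolution. We can therefore use the classifier to select a few small neighborhoods, and solve the panel's prediction problem only there.

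**Claim 5 (The Benchmark Has Lower-Order Cost).** *There is a procedure with budget $O(m(\ln m)^{3/4})$ and output $\hat r$ such that, for every sequence of admissible scenarios with $R=O(1/m)$,*
$$\hat r-2mR_m\to0\quad\text{in probability}.$$
*For every such sequence, $\limsup 2mR_m\le d$.*

The construction and proof are in Appendix A.

### 5.3 Proof of Theorem 1

Put $u=2bm/d$ and $T=\lceil m\sqrt{\ln m}\,\rceil$. The procedure is as follows.

1. Draw $m^3$ items. Audit each one independently with probability $\min\{1,u\Lambda(C)/m^3\}$, stopping any audit after $T$ labels. Let $N'$ be the number of audits that are still open.
2. Obtain $\hat r$ from Claim 5, using fresh items. Draw $N''\sim\mathrm{Poi}\big(b(1-\hat r/d)^+\big)$.

Output $N'+N''$. If the budget would be exceeded at any point, stop and output $\infty$. We first analyze the procedure without this cap.

*The count.* By (3), $N'$ is binomial with $m^3$ trials and mean $\mathbb E[\min\{u,m^3/\Lambda\}K_T^+]$, where $\Lambda=\Lambda(C)$. Since $K_T^+\le\Lambda$, replacing the minimum by $u$ changes this mean by at most
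$$u\,\mathbb E[\Lambda;\ \Lambda>m^3/u]\le u^2A/m^3=o(1).$$
By (3) again, $\mathbb EN'=uR+O(u/T)+o(1)=uR+o(1)$.

If $\lambda=\infty$, then $uR\to\infty$, and so $N'\to\infty$ in probability. The cap can only increase the output, which settles this case.

Suppose $\lambda<\infty$. Since $R_m\le d/m$ by (F3) in Appendix A, we have $R=O(1/m)$. It suffices to argue along subsequences on which $2mR/d\to x$ and $2mR_m/d\to x'$. Claim 5 gives $x'\le1$, so $\lambda=x+(1-x')\ge0$. The independent counts $N'$ and $N''$ converge to $\mathrm{Poi}(bx)$ and $\mathrm{Poi}(b(1-x'))$. Their sum converges to $\mathrm{Poi}(b\lambda)$.

*The cost.* The expected number of labels in stage 1 is at most $u\sum_{t=0}^{T-1}\mathbb EK_t^+$. Fix small $\epsilon',\eta>0$. Apply Claim 4 when $t\ge t_0$ and $\min_\ell C_\ell\ge\eta$, and apply (3) to the other terms with $t\ge1$. Since $\Pr(\min_\ell C_\ell<\eta)\le A/\ln^2\eta$,
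$$\sum_{t=0}^{T-1}\mathbb EK_t^+\le\Big((1+\epsilon')\frac{\kappa d}2+\frac{dA}{\ln^2\eta}\Big)\ln T+O(1+TR).$$
Here $TR=O(\sqrt{\ln m})$, and $\epsilon'$ and $\eta$ are arbitrary. So the expected cost is at most $(1+o(1))\,b\kappa\,m\ln m$.

The cost is a sum of independent terms in $[0,T]$. Its variance is at most $T$ times its mean, which is $o((m\ln m)^2)$. Stage 2 costs $o(m\ln m)$. By Chebyshev's inequality, the cap is reached with probability tending to zero. ∎

## 6 No Procedure Does Better

This section proves Theorem 2. We plant errors at all scales at once, so that finding one error does not tell the analyst where to look for the next. We then show that only the discovery of a planted error carries information, and that each label can buy only a limited chance of a discovery.

### 6.1 The Hard Scenarios

Call an item *eligible* if $\min_\ell C_\ell\ge\eta$, and let $g$ be the probability of this event under $G$. Choose $a$ large, and $\eta>0$ and $\delta\in(0,\frac12)$ small, so that
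$$(1-\epsilon)\,\frac{1+d/a^2}{g(1-2\delta)}<1. \tag{6}$$

For each eligible $c$, use Gram–Schmidt to choose a map $\xi$ from labels to $\mathbb R^d$ that has mean zero and identity covariance under $c$. Then $|\xi(\ell)|^2=1/c_\ell-1\le1/\eta$. For small $\theta\in\mathbb R^d$, define a response state by
$$s_\theta(\ell)=c_\ell\big(1+\theta\cdot\xi(\ell)\big),\qquad\text{so that}\qquad\mathrm{KL}(s_\theta\|c)=\tfrac12|\theta|^2\big(1+O(|\theta|)\big). \tag{7}$$

Let $I=\{j_0,\dots,j_1\}$ be the set of integers in $[m^\delta,m^{1-\delta}]$, and put
$$\zeta=\frac{d}{a^2g(1-2\delta)\,m\ln m}.$$
In $D_{m,\lambda}$, first draw $C\sim G$. For each $j\in I$, an eligible item is *flawed at depth $j$* with probability $\lambda\zeta$, and these events are disjoint. Such an item has $S=s_\theta$ with $\theta=aU/\sqrt j$, where $U$ is uniform on the unit sphere of $\mathbb R^d$. All other items have $S=C$.

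Part 1 of the theorem follows from the symmetry of $U$. By (7),
$$R=(1+o(1))\,g\lambda\zeta\sum_{j\in I}\frac{a^2}{2j}=(1+o(1))\frac{\lambda d}{2m}.$$
An item is flawed with probability at most $\lambda\zeta j_1\to0$, so the law of $S$ converges to $G$ in total variation. Claim 1 now gives part 2.

### 6.2 A Potential Function

Let $X\sim\chi_d^2$, and define
$$\psi(y)=\mathbb E\exp\big(a\sqrt y\,U_1-a^2/2\big),\qquad\bar\psi=\frac{\mathbb E[\psi(X)(X-d)^+]}{\mathbb E(X-d)^+}.$$
As we will see, $\psi(y)$ is proportional to the chance of a discovery on an item whose Pearson statistic is $y$. A procedure would like to spend its labels where $y$ is large, but it must pay to find such items. The next lemma will show that its average return per label cannot exceed $\bar\psi$.

**Lemma 1 (Potential).** *We have $\bar\psi\le(a^2+d)/(\kappa d)$. Moreover, there are functions $v,v_2$ on $[0,\infty)$ and a constant $\gamma\in(0,\frac12]$ such that:*

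1. *$v$ is continuously differentiable, $v'$ and $v_2$ are locally Lipschitz, and $v''\le v_2$ except at one point;*
2. *$0\le\gamma v\le\psi$;*
3. *$2y\,v_2(y)+(d-y)v'(y)+v(y)\le\bar\psi-\psi(y)$ for all $y\ge0$;*
4. *on $[0,y]$, the quantities $|v|$, $|v'|$, $|v_2|$ and the Lipschitz constant of $v_2$ are at most $e^{O(1+\sqrt y)}$.*

The proof is in Appendix B.

### 6.3 Simulating Any Procedure from One Count

Fix $\lambda$ and a procedure with budget $B=(1-\epsilon)b\kappa\,m\ln m$.

We give the procedure extra information, which it is free to ignore. Suppose that it requests a label for an item that already has $t$ labels and is flawed at depth $t$. Then $\theta$ is *announced* just before the label is delivered. An eligible item is *hidden* until it has been announced. Call this experiment the *real world*.

For a hidden item with $t$ labels, put
$$z_t=\frac1{\sqrt t}\sum_{i\le t}\xi(Y_i),\qquad y_t=|z_t|^2,\qquad\mathrm{LR}_t(\theta)=\prod_{i\le t}\big(1+\theta\cdot\xi(Y_i)\big),$$
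with $z_0=0$. Call the item *tame* if $y_t\le(\ln m)^{3/2}$. For tame items, $e^{O(1+\sqrt{y_t})}=m^{o(1)}$. The *exposure* of a request for a hidden item is
$$\omega=\zeta\,\psi(y_t)\,\mathbf 1\{t\in I\}.$$

The *ideal world* differs from the real world only in how it answers requests for hidden items.

- With probability $1-e^{-\lambda\omega}$, it announces $\theta=aU/\sqrt t$, where $U$ has density proportional to $\mathrm{LR}_t(aU/\sqrt t)$. This label and all later labels of the item are drawn from $s_\theta$.
- Otherwise there is no announcement, and the label is drawn from $c$.

**Step 1. In the ideal world, with probability tending to one, all hidden items stay tame and the total exposure is below $b$.**

Give each eligible item, when it is first labeled, a tape of i.i.d. draws from its $c$. Read one entry at each request made while the item is hidden. If the request triggers an announcement, the entry is read but not delivered. In this step, $y_t$ is computed from the tape.

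There are at most $B$ tapes, and at most $B$ entries of each are read. By Hoeffding's inequality, the probability that some $y_t$ exceeds $(\ln m)^{3/2}$ is at most
$$2dB^2\exp\big(-\eta(\ln m)^{3/2}/(2d)\big)\to0.$$

Consider a request for a tame hidden item with $t\le j_1$, and write $y=y_t$. The change in $y$ is
$$\Delta=\frac{2\sqrt t\,z_t\cdot\xi+|\xi|^2-y}{t+1},$$
where $\xi$ is evaluated at the next tape entry. Conditionally on the past,
$$(t+1)\mathbb E\Delta=d-y,\qquad\big|(t+1)\mathbb E\Delta^2-4y\big|\le\frac{m^{o(1)}}{\sqrt{t+1}},\qquad|\Delta|\le\frac{m^{o(1)}}{\sqrt{t+1}}.$$
Also $\sqrt{y+\Delta}\le\sqrt y+\eta^{-1/2}$. Parts 1 and 4 of Lemma 1 therefore give
$$v(y+\Delta)\le v(y)+v'(y)\Delta+\tfrac12v_2(y)\Delta^2+m^{o(1)}|\Delta|^3.$$
Taking expectations and using part 3,
$$\mathbb E\big[(t+1)v(y_{t+1})\big]-t\,v(y)\le\bar\psi-\psi(y)+\frac{m^{o(1)}}{\sqrt{t+1}}. \tag{8}$$

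The error term is large when $t$ is small, so we switch the potential on gradually. Put
$$\sigma(t)=\min\{1,(t/j_0)^\gamma\},\qquad V_t=\sigma(t)\,t\,v(y_t).$$
Then
$$V_{t+1}-V_t=\sigma(t+1)\big[(t+1)v(y_{t+1})-t\,v(y)\big]+\big(\sigma(t+1)-\sigma(t)\big)\,t\,v(y).$$
For $t\ge j_0$ the last term vanishes. For $t<j_0$, concavity of $\sigma$ and part 2 of the lemma bound it by $\gamma\sigma(t+1)v(y)\le\sigma(t+1)\psi(y)$. In both cases $\sigma(t+1)/\sqrt{t+1}\le j_0^{-\gamma}\le m^{-\gamma\delta}$. So (8) yields, uniformly over these requests,
$$\mathbb E[V_{t+1}-V_t]\le\bar\psi-\psi(y_t)\mathbf 1\{t\in I\}+o(1),\qquad|V_{t+1}-V_t|\le m^{o(1)}\sqrt{j_1}. \tag{9}$$

Sum $V_{t+1}-V_t$ over all these requests, stopping if any item ceases to be tame. The sum telescopes item by item, and it is nonnegative because $V_0=0$ and $V_t\ge0$. It differs from the sum of its conditional means by a martingale with variance at most $Bj_1m^{o(1)}=o(B^2)$. By (9), the total exposure is at most
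$$\zeta B\big(\bar\psi+o_P(1)\big)\le b\,(1-\epsilon)\frac{1+d/a^2}{g(1-2\delta)}+o_P(1).$$
Step 1 now follows from (6).

**Step 2. The real and ideal worlds are close in total variation.**

Halt both worlds just before any request that concerns a hidden item that is not tame, or that would take the total exposure above $b$. By Step 1, the ideal world halts with probability $o(1)$. So it suffices to compare the halted transcripts.

Draws of new items, and labels of items that are not hidden, have the same conditional laws in both worlds. Consider a request for a tame hidden item with $t$ labels. Items are independent, and the procedure's choices depend only on what it has seen. So the item's real-world posterior depends only on its own history. Before normalization, this posterior puts weight $1-\lambda\zeta|I|$ on $S=C$, and weight $\lambda\zeta\,\mathrm{LR}_t(aU/\sqrt j)$ on direction $U$ and depth $j\in I$ with $j\ge t$. For these depths,
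$$\mathrm{LR}_t(aU/\sqrt j)\le e^{a\sqrt{y_t}}=m^{o(1)}. \tag{10}$$
The normalizing constant is thus $1+O(\zeta j_1m^{o(1)})=1+o(1)$.

Suppose $t\in I$. The empirical distribution of the item's labels is $s_{z_t/\sqrt t}$, so its coordinates are $(1+o(1))c_\ell$. Hence, uniformly in $U$,
$$\ln\mathrm{LR}_t(aU/\sqrt t)=aU\cdot z_t-\frac{a^2}{2t}\sum_{i\le t}\big(U\cdot\xi(Y_i)\big)^2+O(t^{-1/2})=aU\cdot z_t-\frac{a^2}2+o(1).$$
The real probability of an announcement is therefore $(1+o(1))\lambda\omega$. So is the ideal probability, since $\omega\le m^{-1+o(1)}$. The KL divergence between these two Bernoulli laws is $o(\omega)$. If $t\notin I$ or $\lambda=0$, both probabilities are zero.

Given an announcement, the two worlds agree. Given none, the ideal label has law $c$. The real label has law $s_{\bar\theta}$, where $\bar\theta$ is the posterior mean of $\theta$, with $\theta=0$ for an unflawed item. By (10),
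$$|\bar\theta|\le\zeta m^{o(1)}\sum_{j\le j_1}j^{-1/2}\le m^{-1+o(1)}\sqrt{j_1}.$$
So $\mathrm{KL}(c\|s_{\bar\theta})=O(|\bar\theta|^2)\le m^{-1-\delta+o(1)}$.

All these estimates are uniform, and the exposures sum to at most $b$. By the chain rule, the KL divergence of the halted ideal transcript from the halted real one is at most $o(1)\,b+Bm^{-1-\delta+o(1)}=o(1)$. Pinsker's inequality completes the step.

**Step 3. The halted ideal world can be generated from one Poisson count.**

Given $N\sim\mathrm{Poi}(b\lambda)$, place $N$ independent uniform points in $[0,b]$. They form a Poisson process of rate $\lambda$. Run the procedure, assign to each request the next unused subinterval of length $\omega$, and make an announcement exactly when that subinterval contains a point. Given the past, this has probability $1-e^{-\lambda\omega}$.

No other part of the ideal world involves $\lambda$. Let $F_m(N)$ be the output of this simulation, defined arbitrarily if the simulation halts. Steps 1 and 2 now give part 3 of Theorem 2. ∎

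## 7 Discussion

### 7.1 Where the Labels Go

When the comparison is close, almost all the cost lies in searching for the classifier's errors. Measuring the benchmark panel is cheaper, even though the optimal combiner is unknown. Each doubling of an audit's length, from $1$ to $m$, consumes about the same share of the budget. This is the source of the logarithm, and Theorem 2 shows that an analyst cannot economize by sharing more work between scales.

### 7.2 Limitations

The theorems are asymptotic, and the error terms in our proofs shrink very slowly, especially in Claim 5. The constants in Section 4.1 should not be read as budgets for panels of five or ten raters. Claim 3, in contrast, holds at every sample size.

The procedure needs many unlabeled items, and it gives a few items up to about $m\sqrt{\ln m}$ labels each. We do not determine the optimal budget under a tighter cap on raters per item. Nor do we treat other scoring functions, or raters whose identities can be used.

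### 7.3 Summary and Takeaways

For admissible classifiers under cross-entropy, and for large $m$:

- A budget of $b\kappa_L\,m\ln m$ labels is worth **one Poisson count** with mean $b\lambda_m$ in the worst case.
- Reliable certification at level $\alpha$ needs $(1-o(1))\,\kappa_L\ln(1/\alpha)\,m\ln m$ labels, **even for a perfect classifier** whose outputs have a density. For that classifier, a matching budget suffices.
- **No fixed rating matrix** comes within a polylogarithmic factor of this cost.
- An optimal design **keeps adding raters only while they disagree with the classifier** by more than sampling noise would typically explain.

## References

I. Abraham, O. Alonso, V. Kandylas, R. Patel, S. Shelford and A. Slivkins. How many workers to ask? Adaptive exploration for collecting high quality labels. arXiv:1411.0149, 2014.

L. Breiman. First exit times from a square root boundary. *Fifth Berkeley Symposium on Mathematical Statistics and Probability*, 1967.

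K. Chandrasekaran and R. Karp. Finding a most biased coin with fewest flips. *COLT*, 2014.

B. Clarke and A. Barron. Information-theoretic asymptotics of Bayes methods. *IEEE Transactions on Information Theory*, 1990.

F. Dorner and M. Hardt. Don't label twice: Quantity beats quality when comparing binary classifiers on a budget. *ICML*, 2024.

O. Goldreich. On multiple input problems in property testing. *RANDOM*, 2014.

C. Huang, Y. Wu and K. Wang. How many human survey respondents is a large language model worth? An uncertainty quantification perspective. arXiv:2502.17773, 2025.

K. Jamieson, D. Haas and B. Recht. On the detection of mixture distributions with applications to the most biased coin problem. arXiv:1603.08037, 2016.

K. Łatuszyński, I. Kosmidis, O. Papaspiliopoulos and G. Roberts. Simulating events of unknown probabilities via reverse time martingales. *Random Structures & Algorithms*, 2011.

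J. Lee and P. Valiant. Uncertainty about uncertainty: Optimal adaptive algorithms for estimating mixtures of unknown coins. *SODA*, 2021.

R. Levi, D. Ron and R. Rubinfeld. Testing properties of collections of distributions. *Theory of Computing*, 2013.

C. Li, Y. Yu and Y. Li. How many humans are 32 LLM judges worth? arXiv:2609.21277, 2026.

Ş. Nacu and Y. Peres. Fast simulation of new coins from old. *Annals of Applied Probability*, 2005.

P. Resnick, Y. Kong, G. Schoenebeck and T. Weninger. Principled evaluation with human labels: One rater at a time and rater equivalence. arXiv:2106.01254, 2021.

T. Schürmann. Bias analysis in entropy estimation. *Journal of Physics A*, 2004.

L. Shepp. A first passage problem for the Wiener process. *Annals of Mathematical Statistics*, 1967.

*The value of feedback in measuring model regressions.* arXiv:2612.49212.

Z. Zhang. Entropy estimation in Turing's perspective. *Neural Computation*, 2012.

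## Appendix A. Proofs of Claims 1 and 5

### A.1 A Bounded Version of the Panel's Regret

Put $x(s)=2\sqrt m\,(\sqrt{s_1},\dots,\sqrt{s_L})$ and $\rho(s,s')=|x(s)-x(s')|$. The *add-one estimate* from $k$ labels with counts $n$ is $\tilde s_\ell=(n_\ell+1)/(k+L)$. We use four standard facts.

- **(F1)** $\rho(s,s')^2\le4m\,\mathrm{KL}(s\|s')$.
- **(F2)** The laws of $m$ labels from $s$ and from $s'$ are within $\rho(s,s')/2$ in total variation.
- **(F3)** For every $s$, the add-one estimate from $k$ labels satisfies $\mathbb E\,\mathrm{KL}(s\|\tilde s)\le d/(k+1)$.
- **(F4)** If $\min_\ell s_\ell\ge m^{-1/2}$ and $\rho(s,s')\le\ln m$, then $2m\,\mathrm{KL}(s\|s')$ and $m\chi^2(s\|s')$ both equal $\rho(s,s')^2+o(1)$, uniformly.

The first two are the usual Hellinger inequalities. For (F3), combine Jensen's inequality with $\mathbb E[1/(n_\ell+1)]\le1/((k+1)s_\ell)$ to get the bound $\ln\frac{k+L}{k+1}$. Fact (F4) is a Taylor expansion, since $s'_\ell/s_\ell=1+O(m^{-1/4}\ln m)$.

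For $1\le M\le\ln m$ and a law $\mu$ of $S$, define
$$r(\mu)=\min_q\ \mathbb E\min\big\{\rho\big(S,q(Y_1,\dots,Y_m)\big)^2,\ M^2\big\}.$$
As a minimum of linear functions, $r$ is concave. For a fixed $q$, the expected loss given $S=s$ lies in $[0,M^2]$. By (F2), it is $(2M+M^2/2)$-Lipschitz in $\rho$. So for any coupling of $S\sim\mu$ and $S'\sim\mu'$,
$$|r(\mu)-r(\mu')|\le3M^2\,\mathbb E\min\{1,\rho(S,S')\}. \tag{11}$$

Call $s$ *interior* if $\min_\ell s_\ell\ge m^{-1/4}$. Let $\beta$ be the probability under $\mu$ that $S$ is not interior.

**Lemma 2 (Truncation).** *Uniformly in $\mu$ and $M$,*
$$2mR_m\le d+O(\beta)+o(1),\qquad|2mR_m-r(\mu)|\le O(M^{-2}+M^2\beta)+o(1).$$

*Proof.* Let $\tilde S$ be the add-one estimate from the $m$ labels, and let $Z=2m\,\mathrm{KL}(S\|\tilde S)$. By (F3), $\mathbb E[Z\mid S]\le2d$.

Suppose $S$ is interior. By a Chernoff bound, $|\tilde S_\ell/S_\ell-1|\le m^{-1/8}$ for all $\ell$, except with probability $e^{-\Omega(\sqrt m)}$. On this event, $Z=(1+o(1))\,m\sum_\ell(\tilde S_\ell-S_\ell)^2/S_\ell$. Off it, $Z\le2m\ln(m+L)$. The second and fourth moments of the binomial law then give
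$$\mathbb E[Z\mid S]=d+o(1),\qquad\mathbb E[Z^2\mid S]=O(1)\qquad\text{for interior }S. \tag{12}$$
This proves the first inequality.

For interior $s$ and any $q$, we have $2m\,\mathrm{KL}(s\|q)\ge\min\{\rho(s,q)^2,M^2\}-o(1)$. If $\rho(s,q)\le M$, this is (F4). Otherwise, apply (F4) to a point of the segment from $s$ to $q$ at distance $M$ from $s$, and use convexity of KL. Hence $2mR_m\ge r(\mu)-M^2\beta-o(1)$.

For the other direction, let $q$ attain $r(\mu)$. Define a combiner $q'$ that equals $q$ if $\min_\ell\tilde S_\ell\ge m^{-1/2}$ and $\rho(q,\tilde S)\le M/2$, and equals $\tilde S$ otherwise.

Let $E$ be the event that $S$ is interior and $Z\le M^2/32$. On $E$, (F1) gives $\rho(S,\tilde S)\le M/4$, and so $\min_\ell\tilde S_\ell\ge m^{-1/2}$ for large $m$. There are then two cases. Either $q'=q$ and $\rho(S,q)\le3M/4$, or $\rho(S,q')\le M/4<\rho(S,q)$. In both cases, (F4) gives
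$$2m\,\mathrm{KL}(S\|q')\le\min\{\rho(S,q)^2,M^2\}+o(1).$$

Off $E$, use the variational inequality
$$\sum_\ell S_\ell\ln\frac{\tilde S_\ell}{q'_\ell}\le\mathrm{KL}(S\|\tilde S)+\ln\big(1+\chi^2(\tilde S\|q')\big).$$
Together with (F4), it gives $2m\,\mathrm{KL}(S\|q')\le2Z+M^2$ for large $m$. Finally, by (12),
$$\mathbb E[2Z+M^2;\ E^c]\le(4d+M^2)\beta+34\,\mathbb E[Z;\ Z>M^2/32,\ S\text{ interior}]=O(M^2\beta+M^{-2}).\qquad∎$$

### A.2 Proof of Claim 1

First let $S$ have a Dirichlet law with positive integer parameters. After $k$ labels, the posterior is Dirichlet with parameters $n_1,\dots,n_L$ whose sum is $n_0=k+O(1)$. The posterior expected regret of the posterior mean is
$$\frac1{n_0}\Big(\sum_\ell\varphi(n_\ell)-\varphi(n_0)\Big),\qquad\varphi(n)=n(H_n-\ln n-\gamma_E).$$
The function $\varphi$ is bounded and tends to $\frac12$, and every $n_\ell\to\infty$ almost surely. So $2kR_k\to d$.

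In general, let $\mu_m$ be the law of $S$ under $D_m$. Use Lemma 2 with panel size $k$ in place of $m$, and with $M$ fixed. Since $\beta\to0$, we get $\limsup2kR_k\le d$.

Bernstein polynomials show that the limit of $\mu_m$ is within any $\epsilon>0$, in total variation, of a finite mixture of Dirichlet laws with integer parameters. Apply Lemma 2 to $\mu_m$ and to each component of the mixture, and use (11) and the concavity of $r$. This gives
$$\liminf2kR_k\ge d-3M^2\epsilon-O(M^{-2}).$$
Let $\epsilon\to0$ and then $M\to\infty$.

If $\lambda_m\to\lambda$, it follows that $2mR/d\to\lambda$. For fixed $y>0$ and $k=\lceil ym\rceil$, we have $2mR_k/d\to1/y$. So eventually $\mathrm{REQ}>k$ if $1/y>\lambda$, and $\mathrm{REQ}\le k$ if $1/y<\lambda$. Hence $m/\mathrm{REQ}\to\lambda$. ∎

### A.3 Proof of Claim 5

Put $J=\lceil(\ln m)^{1/4}\rceil$, $w=\lceil J^{1/(4L)}\rceil$ and $M=w^{1/3}$. One *round* consists of three steps.

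1. Partition $\mathbb R^L$ into cubes of side $w$, using a grid with a uniformly random shift. Draw an item, and let $Q$ be the cube containing its $x(C)$.
2. Draw further items until $J$ of them have $x(C)\in Q$. This ends almost surely. Collect $Jm$ labels on each of these $J$ items.
3. Let $\hat\mu_Q$ be the empirical law of their add-one estimates. Compute $r(\hat\mu_Q)$.

Let $\hat r$ be the average over $J$ independent rounds. The total number of labels is $J^3m=O(m(\ln m)^{3/4})$.

*Truncation.* Let $\mu$ be the law of $S$. By (F1), $\mathbb E\rho(S,C)^2\le4mR=O(1)$. If $S$ is not interior, then either $\min_\ell C_\ell<4m^{-1/4}$ or $\rho(S,C)\ge2m^{3/8}$. Admissibility and Markov's inequality give $\beta=O(1/\ln^2m)$. By Lemma 2, $\limsup2mR_m\le d$ and $2mR_m-r(\mu)\to0$.

*Localization.* The random grid separates two given points with probability at most $\sqrt L/w$ times their distance. Let $\tilde S$ be the add-one estimate from $m$ labels. By (F1) and (F3), both $\mathbb E\rho(S,C)$ and $\mathbb E\rho(\tilde S,C)$ are $O(1)$. So $x(S)$ and $x(\tilde S)$ both lie in the cube of $x(C)$, except with probability $O(1/w)$.

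Let $\mu_Q$ be the law of $S$ given $x(C)\in Q$. Concavity gives $r(\mu)\ge\mathbb E\,r(\mu_Q)$. Conversely, for each shift, a panel can find the cube $Q'$ containing $x(\tilde S)$ and apply the combiner that is optimal for $\mu_{Q'}$. It may use any combiner if $Q'$ has probability zero. This agrees with the optimal combiner for $\mu_Q$ unless $Q'\ne Q$. Averaging over shifts,
$$0\le r(\mu)-\mathbb E\,r(\mu_Q)=O(M^2/w).$$

*Estimation within a cube.* Divide $Q$ into $w^{2L}$ subcubes of side $1/w$, and add one more bin for the outside of $Q$. Let $\mu'_Q$ be the empirical law of the true states of the $J$ sampled items. The expected total variation distance between the bin probabilities of $\mu_Q$ and $\mu'_Q$ is at most
$$\sqrt{(w^{2L}+1)/J}=O(J^{-1/4})=O(1/w).$$
The outside bin has expected mass $O(1/w)$, and each subcube has diameter $\sqrt L/w$. Coupling the bins optimally and applying (11) gives $\mathbb E|r(\mu'_Q)-r(\mu_Q)|=O(M^2/w)$.

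By (F1) and (F3), each add-one estimate is at expected $\rho$-distance at most $\sqrt{4d/J}$ from its true state. So (11) also gives $\mathbb E|r(\hat\mu_Q)-r(\mu'_Q)|=O(M^2/w)$.

Thus $\hat r$ has mean $r(\mu)+O(M^2/w)$. Each round takes values in $[0,M^2]$, so the variance of $\hat r$ is at most $M^4/J$. Both $M^2/w$ and $M^4/J$ tend to zero. ∎

## Appendix B. Proof of Lemma 1

Let $Z$ be a standard Gaussian vector in $\mathbb R^d$, independent of $U$. Then $\psi(|z|^2)$ is the density of $Z+aU$ relative to $Z$. Hence
$$\mathbb E[\psi(X)(X-d)^+]=\mathbb E\big(|Z+aU|^2-d\big)^+\le\mathbb E|Z+aU|^2=a^2+d.$$
Since $\mathbb E(X-d)^+=\kappa d$, the bound on $\bar\psi$ follows.

The function $\psi$ has an entire power series in $y$ with positive coefficients. In particular, it is positive and increasing, and $\bar\psi\ge\psi(d)$. Let $f$ be the density of $X$, and put $h(y)=y-d$. Then $(2yf)'=-hf$. This identity also gives $\mathbb E(X-d)^+=2d\,f(d)$, which is the closed form in (1).

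For $y\ge d$, define
$$F(y)=\int_d^y(\bar\psi-\psi)\,hf,\qquad W(y)=\int_d^y\frac{F(x)}{2xf(x)h(x)^2}\,dx,\qquad v=hW.$$
Set $v=0$ on $[0,d]$.

The integrand of $F$ changes sign once, from positive to negative, and $F(\infty)=0$ by the definition of $\bar\psi$. So $F\ge0$ and $v\ge0$. The function $F$ is analytic near $d$ and vanishes there to at least second order, so $W$ is smooth on $[d,\infty)$. Thus $v(d)=v'(d)=0$. For $y>d$,
$$hf\,\big(2yv''+(d-y)v'+v\big)=\big(2yfh^2W'\big)'=hf\,(\bar\psi-\psi). \tag{13}$$

Put $v_2=v''$ on $(d,\infty)$. On $[0,d]$, let $v_2$ be the constant $v''(d+)=(\bar\psi-\psi(d))/(2d)\ge0$. This gives part 1. Part 3 holds with equality for $y>d$, by (13). For $y\le d$, its left side is $(y/d)(\bar\psi-\psi(d))\le\bar\psi-\psi(y)$.

For part 2, note that $0\le(\ln\psi)'\le a/(2\sqrt y)$ and $(\ln(hf))'\to-\frac12$. So for large $y$,
$$F(y)\le\int_y^\infty\psi hf\le4\psi(y)h(y)f(y),\qquad\text{and hence}\qquad W'(y)=O\big(\psi(y)/y^2\big).$$
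Integrating the power series of $\psi$ term by term gives $W(y)=O(\ln y+\psi(y)/y)=O(\psi(y)/y)$. Thus $v=O(\psi)$ on $[0,\infty)$, and part 2 holds for small enough $\gamma$.

For part 4, we have $\psi(y)\le e^{a\sqrt y}$. The estimates above then bound $\psi'$, $v$ and $v'=W+hW'$ on $[d,\infty)$. Equation (13) bounds $v''$ there, and its derivative bounds $v'''$. ∎

## Appendix C. Proof of Claim 2

Use the notation of Section 6.1, with $\eta$ chosen so that $g\ge\frac12$. By (F3), every scenario with $R\ge d/m$ has $\mathrm{REQ}\le m$. If such a scenario has $C\sim G$, its transcript must be at least $\alpha'-\alpha$ away, in total variation, from the transcript under $S=C$. By (7), $\mathrm{KL}(s_\theta\|c)\ge|\theta|^2/4$ for small $\theta$.

*Rare errors.* Fix a small $\theta\ne0$. Give each eligible item the state $s_\theta$ with probability $8d/(m|\theta|^2)$, and otherwise let $S=C$. Then $R\ge d/m$. The probability that any of the $n$ labeled items is altered is $O(n/m)$. Hence $n=\Omega(m)$.

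*Small errors.* If $k\ge m$, then $nk^2\ge m^2$ holds trivially. Otherwise, take $|\theta|^2=8d/m$, and give each eligible item the state $s_\theta$ or $s_{-\theta}$ with equal probability. Again $R\ge d/m$. The chi-square divergence of one item's $k$ labels from $k$ draws from $c$ is
$$\tfrac12\big[(1+|\theta|^2)^k+(1-|\theta|^2)^k\big]-1\le\cosh(8dk/m)-1=O(k^2/m^2).$$
By the chain rule, the KL divergence between the transcripts is $O(nk^2/m^2)$. Pinsker's inequality gives $nk^2=\Omega(m^2)$. ∎
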